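# Locating the Root of a Directed Acyclic Graph from the Sizes of Its Rooted Sub-classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a connected directed acyclic graph (DAG) has no v-structures, conditional independencies orient none of its edges, and every vertex is the root of some equivalent DAG. He, Jia and Yu (2015) count such a Markov equivalence class by adding the sizes of its rooted sub-classes, one for each vertex. We ask how unequal these sizes are, and hence how much they reveal about the true root.

We first show that the sizes are all equal exactly when every block of the skeleton is complete. We then study a uniformly random DAG of this kind with $p$ vertices, $p-1+m$ edges and bounded in-degree, at edge densities bounded away from the maximum. There is a threshold at $m=p^{3/4}$. Below it, the root is asymptotically uniform given the class. Above it, the smallest confidence set containing the root with probability $1-\varepsilon$ has size of exact order $(p/m)^4\log^3(1/\varepsilon)$ for small $\varepsilon$. When $m$ is proportional to $p$, this size does not grow with $p$, and counting orients linearly many edges with only $O(\log(1/\varepsilon))$ errors. Finally, we show that boundedly many rooted sub-classes also dominate when the class, rather than the DAG, is uniformly random.

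**Keywords:** Directed acyclic graphs; Markov equivalence class; Rooted sub-class; Root finding; Causality

## 1. Introduction

A directed acyclic graph (DAG) records which variables of a system act directly on which others. Conditional independencies determine this graph only up to Markov equivalence (Verma and Pearl, 1990; Andersson et al., 1997). The ambiguity is greatest for a connected DAG without v-structures. Its class is represented by an undirected chordal graph, so no causal direction is common to all members.

Such a DAG has a single root, which is a direct or indirect cause of every other variable. He et al. (2015) group the members of the class by their roots, prove that every group is nonempty, and obtain the size of the class by summing over the groups. The summands have a statistical meaning of their own. Under any prior that gives equivalent DAGs equal weight, they are proportional to the posterior probabilities of the possible roots.

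Later work has concentrated on the sum. It can be computed along clique trees (Ghassami et al., 2019) and in polynomial time (Wienöbst et al., 2023). Its behavior has been studied for several models of random DAGs (Katz et al., 2019; Schmid and Sly, 2022; Jahn et al., 2025; Engel and Schmid, 2026). Chordal graphs with bounded clique size have been enumerated asymptotically, and their limits are known (Castellví et al., 2024; Castellví and Stufler, 2023). To our knowledge, no earlier work determines how a typical class is divided among its rooted sub-classes.

Confidence sets for a root are familiar for growing networks. Bubeck et al. (2017) find sets of bounded size for the first vertex of an attachment tree. Addario-Berry et al. (2024) determine their optimal size for uniform attachment, and Briend et al. (2023) treat random recursive DAGs. We borrow this formulation, but our graphs do not come from a growth process. They resemble conditioned Galton–Watson trees, where the likelihood of a candidate root depends only on its degree (Brandenberger et al., 2022). In a Markov equivalence class, evidence about the root instead accumulates along paths.

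In this paper, we measure that evidence. We first express the rooted sizes as products over blocks and characterize the classes in which they are all equal. Next, for a uniformly random DAG without v-structures and with bounded in-degree, we find the number of edges at which the root becomes detectable. Above this threshold we determine the optimal size of a confidence set up to a constant factor, in both the density and the error probability. Lastly, we show that the root also concentrates in a uniformly random class.

Section 2 reviews rooted sub-classes. Section 3 treats a fixed class, and Section 4 treats random classes. Section 5 concludes, and the Appendix contains all proofs.

## 2. Markov Equivalence Classes and Rooted Sub-classes

A *v-structure* is an induced subgraph $u\to v\leftarrow w$. Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree (Verma and Pearl, 1990). We abbreviate "undirected and connected chordal graph" to UCCG. The class represented by a UCCG $\mathcal U$ consists of its acyclic orientations without v-structures, and every connected DAG without v-structures lies in such a class (Andersson et al., 1997). We write $\mathrm{Size}(\mathcal U)$ for the number of members.

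A *root* is a vertex without parents. The *$v$-rooted sub-class* consists of the members with root $v$, and $\mathrm{Size}(\mathcal U^{(v)})$ is its size. The *rooted essential graph* $\mathcal U^{(v)}$ directs those edges on which all members of this sub-class agree.

**Lemma 1 (He et al. (2015), Theorem 5)** *Every member of the class of a UCCG has exactly one root, and every vertex is the root of some member.*

**Definition 2 (root distribution)** *The root distribution of a UCCG $\mathcal U$ is*
$$\pi_{\mathcal U}(v)=\mathrm{Size}(\mathcal U^{(v)})/\mathrm{Size}(\mathcal U).$$
*We write $S_K(\mathcal U)$ for the set of $K$ vertices with the largest values of $\pi_{\mathcal U}$, with ties broken by label.*

The set $S_K(\mathcal U)$ is computable in polynomial time. One constructs the chain components of each $\mathcal U^{(v)}$ as in He et al. (2015) and counts their orientations as in Wienöbst et al. (2023).

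A connected graph with $p$ vertices and $n$ edges has *excess* $m=n-p+1$. Its *blocks* are its bridges and its maximal 2-connected subgraphs. A *diamond* is a complete graph on four vertices with one edge removed. Logarithms are natural.

## 3. The Root Distribution of a Markov Equivalence Class

In Section 3.1 we reduce the root distribution to blocks. In Section 3.2 we decide when it is uniform.

### 3.1 Rooted Sizes Determined by Blocks

For a block $B$ and a vertex $v$, let $v_B$ be the vertex of $B$ nearest to $v$. The following factorization is elementary, and is in the spirit of the decompositions used by counting algorithms.

**Theorem 3** *An orientation of a UCCG $\mathcal U$ belongs to the $v$-rooted sub-class if and only if its restriction to each block $B$ belongs to the $v_B$-rooted sub-class of $B$. Hence $\mathrm{Size}(\mathcal U^{(v)})=\prod_B\mathrm{Size}(B^{(v_B)})$. If $u$ and $v$ lie in a common block $B$, then*
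$$\frac{\pi_{\mathcal U}(v)}{\pi_{\mathcal U}(u)}=\frac{\pi_B(v)}{\pi_B(u)}.\tag{1}$$

Thus $\log\pi_{\mathcal U}$ changes by one increment at each block along a path.

**Example 1.** A diamond has rooted size $3$ at each vertex of degree three and $2$ at each vertex of degree two. Form a chain of diamonds by identifying a degree-two vertex of each diamond with a degree-three vertex of the next. By Equation (1), the root distribution falls by a factor $2/3$ from one diamond to the next. However long the chain is, the $19$ vertices of its first six diamonds are the roots of more than $92\%$ of the DAGs.

### 3.2 Classes with a Uniform Root

**Theorem 4** *The root distribution of a UCCG is uniform if and only if every block is complete.*

This includes trees, UCCGs with one cycle, and complete graphs, which are three of the five types with closed size formulas in He et al. (2015). A single non-complete block already gives some information about the root. In Example 1 such blocks were aligned by hand, and we now ask what happens in a typical graph.

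## 4. Root Distributions of Random Markov Equivalence Classes

Fix an integer $d\ge2$. A DAG without v-structures has all in-degrees at most $d$ exactly when its cliques have at most $d+1$ vertices. This sparsity constraint therefore holds for either all members of a class or none. We sample a DAG uniformly in Section 4.1, and a class uniformly in Section 4.2.

### 4.1 The Class of a Uniformly Random DAG

Let $\mathbb D_{p,m}$ be the set of connected DAGs on $\{1,\dots,p\}$ with excess $m$, no v-structures and in-degrees at most $d$. Let $\mathcal D$ be uniform in $\mathbb D_{p,m}$, and let $\mathcal U$ be its skeleton.

**Definition 5 (confidence size)** *Let $k_\varepsilon(p,m)$ be the least $K$ for which some rule, given only $\mathcal U$, returns $K$ vertices that include the root of $\mathcal D$ with probability at least $1-\varepsilon$.*

Given $\mathcal U$, the root has law $\pi_{\mathcal U}$, so $S_K(\mathcal U)$ is an optimal rule. The following is our main result.

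**Theorem 6** *Fix $0<\mu_0<d-1$. There are positive constants $c,C,\varepsilon_0$, depending only on $d$ and $\mu_0$, such that the following hold for $m=m(p)\le\mu_0p$.*

1. *The expected total variation distance between $\pi_{\mathcal U}$ and the uniform distribution is at most $C(p^{-1/2}+m^2p^{-3/2})$. In particular, if $m/p^{3/4}\to0$, then for every fixed $\varepsilon\in(0,1)$,*
$$k_\varepsilon(p,m)=(1-\varepsilon+o(1))\,p.$$

2. *If $m/p^{3/4}\to\infty$, then for every fixed $\varepsilon\in(0,\varepsilon_0]$ and all sufficiently large $p$,*
$$c\left(\frac pm\right)^4\log^3\frac1\varepsilon\ \le\ k_\varepsilon(p,m)\ \le\ C\left(\frac pm\right)^4\log^3\frac1\varepsilon .$$

The exponents can be read informally as follows. There are about $m^2/p$ non-complete blocks, so a path meets one every $H\approx(p/m)^2$ steps. On average, each of them favors its entry vertex, the one nearest to the true root. Distances are of order $\sqrt p$, so this evidence matters once $H\ll\sqrt p$. At error level $e^{-g}$, competitors lie within distance about $gH$ of the root. A ball of that radius usually has about $(gH)^2$ vertices, but it is $g$ times larger with probability exponentially small in $g$. This gives $g^3H^2$.

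At positive density, counting also recovers many causal directions.

**Corollary 7** *Fix $0<\mu<d-1$, let $m=\lfloor\mu p\rfloor$, and let $\hat v$ maximize $\pi_{\mathcal U}$. There are $c,C>0$, depending only on $d$ and $\mu$, with the following property. For every fixed $\varepsilon\in(0,1/2]$ and all large $p$, with probability at least $1-\varepsilon$, the graph $\mathcal U^{(\hat v)}$ has at least $cp$ directed edges, of which at most $C\log(1/\varepsilon)$ disagree with $\mathcal D$.*

By comparison, the essential graph of $\mathcal D$ has no directed edges.

### 4.2 A Uniformly Random Class

Sampling a DAG uniformly weights each class by its size. The next theorem shows that the concentration does not depend on this weighting.

**Theorem 8** *Let $\mathcal U$ be uniform among all UCCGs on $\{1,\dots,p\}$ whose cliques have at most $d+1$ vertices. There is a constant $C=C(d)$ such that, for every $K\ge1$,*
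$$\limsup_{p\to\infty}\ \mathbb E\big[1-\pi_{\mathcal U}(S_K(\mathcal U))\big]\le \frac{C}{\sqrt K}.$$

The mechanism here is different. The increments of $\log\pi_{\mathcal U}$ are now symmetric, so no vertex is favored in advance. The proof shows instead that few vertices come close to the maximum.

## 5. Conclusions

Every vertex of a UCCG is a possible root, but typically few are likely ones. For DAGs without v-structures and with bounded in-degree, the rooted partition stops being balanced at excess $p^{3/4}$. Beyond that point the optimal confidence size has order $(p/m)^4\log^3(1/\varepsilon)$.

These statements concern uniform priors and do not assert identifiability of an individual DAG. They are asymptotic, and the constants from our proofs are large. We have not treated densities approaching that of a $d$-tree. In a $d$-tree the members correspond to ordered $d$-cliques (Engel and Schmid, 2026), so evidence no longer accumulates along paths. The optimal dependence on $K$ in Theorem 8 also remains open.

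## Appendix A. Proofs

The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $d$ and $\mu_0$.

**Proof of Theorem 3:**

In a $v$-rooted member, every vertex is reached from $v$ by a directed path, since $v$ is the only root. A path from $v$ to a vertex of $B$ enters $B$ at $v_B$ and then stays in $B$. The restriction to $B$ is therefore $v_B$-rooted.

Conversely, choose a $v_B$-rooted member for every block. Their union is acyclic, because each cycle of $\mathcal U$ lies in one block. A vertex $w\ne v$ belongs to exactly one block $B$ with $w\neq v_B$, and all its parents lie in that block. So there are no v-structures. Also, $v$ has no parents.

Finally, if $u,v\in B$, then $u_{B'}=v_{B'}$ for every block $B'\ne B$. This gives Equation (1). ■

**Proof of Theorem 4:**

By Equation (1), it suffices to treat a single block $B$. If $B$ is complete, $\pi_B$ is uniform by symmetry.

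Otherwise, take a simplicial vertex $s$, and let $Q\neq B$ be the clique formed by $s$ and its neighbors. Call a member *closed* if no edge points into $Q$ from outside. Reordering $Q$ in a closed member gives another closed member, whose root is the first vertex of $Q$. Hence all vertices of $Q$ are the roots of equally many closed members. Every $s$-rooted member is closed, since $s\to u\leftarrow w$ with $w\notin Q$ would be a v-structure.

As $B$ is 2-connected, a component of $B-Q$ has two distinct neighbors $u,u'\in Q$. A shortest path from $u$ to $u'$ through this component forms a chordless cycle with the edge $uu'$. It therefore has a single interior vertex $w$.

Orienting a chordal graph in the order of a maximum cardinality search creates no v-structures (Tarjan and Yannakakis, 1984), and the search may begin with $u,w,u'$. This gives a $u$-rooted member containing $w\to u'$, which is not closed. Hence $\pi_B(u)>\pi_B(s)$. ■

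**Proof of Theorem 6:**

We first describe how to assemble $\mathcal D$ from its blocks, and prove four lemmas about this construction.

A *piece* is a DAG $\beta$ on $\{0,1,\dots,L\}$, $L\ge1$, with root $0$, no v-structures and in-degrees at most $d$, whose skeleton is a single block. Its *slots* are the vertices $1,\dots,L$. We write $L(\beta)$ for their number and $m(\beta)$ for the excess. A piece is *large* if $m(\beta)\ge2$. The other pieces are oriented edges and triangles.

**Lemma 9** *There is $a>0$ such that, for each $\mu\in(0,\mu_0]$, there are $x\in[c,1]$ and $y\in[c\mu,C\mu]$ for which the weights $\lambda_\beta=x^{L(\beta)}y^{m(\beta)}/L(\beta)!$ satisfy*
$$\sum_\beta L(\beta)\lambda_\beta=1,\qquad \sum_\beta m(\beta)\lambda_\beta=\mu,\qquad \sum_{\beta\ \mathrm{large}}e^{2aL(\beta)}\lambda_\beta\le C\mu^2 .$$

**Proof** We use the elimination tree. In a connected DAG without v-structures and with root $0$, the parents of $v\ne0$ form a clique. Let $f(v)$ be the last of them, and put $Q(v)=\mathrm{pa}(v)\setminus\{f(v)\}$. Then $Q(v)\subseteq\mathrm{pa}(f(v))$. Conversely, any tree $f$ rooted at $0$, with such subsets chosen from the top down, defines a unique DAG of this kind.

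The skeleton is a block exactly when just one vertex has $Q(v)=\emptyset$. Indeed, if $Q(v)=\emptyset$, the subtree of $v$ is joined to the other vertices only through $f(v)$. In a block, this forces $v$ to be the only tree child of $0$. Conversely, if only one $Q(v)$ is empty, the graph is built from an edge by adding vertices with at least two earlier neighbors each, so it is a block. Since $m(\beta)=\sum_v|Q(v)|$, we get
$$L(\beta)-1\le m(\beta)\le(d-1)L(\beta).\tag{2}$$

Put $A(x,y)=\sum_\beta\lambda_\beta$. Let $F_i$ be the exponential generating function of the tree descendants of a vertex of in-degree $i$. The encoding gives
$$A=xF_1,\qquad F_i=\exp\Big(x\sum_{j=1}^{\min(i,d-1)}\binom ij y^jF_{j+1}\Big)\quad(1\le i\le d).$$
Write this system as $F=\exp(xMF)$, with a nonnegative matrix $M=M(y)$.

Fix $y>0$, and let $\rho>0$ be the radius of convergence of $A$ in $x$. For $i<d$ we have $F_i\ge xy^iF_{i+1}$ coefficientwise, so all $F_i$ converge for $x<\rho$. The inequality $F_d\ge xdy^{d-1}F_d$ gives $\rho\le y^{1-d}$.

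We claim that $A_x\to\infty$ as $x\uparrow\rho$. Otherwise all $F_i$ and their derivatives $F_i'$ in $x$ have finite limits at $\rho$. With $J=x\,\mathrm{diag}(F)M$, differentiation gives
$$F'=\mathrm{diag}(F)MF+JF'.$$
Thus $JF'<F'$ entrywise at $\rho$, and $J$ has spectral radius below one. The implicit function theorem then continues $F$ analytically past $\rho$, contradicting Pringsheim's theorem.

There is therefore a unique $x(y)<\rho$ with $xA_x=1$, and $x(y)\le1$ because $A_x\ge1$. Put $x(0)=1$. The series $A$ converges in a neighborhood of each point $(x(y),y)$. This follows from the upper bound in (2) when $y>0$, and from the lower bound when $y=0$. Hence $x(y)$ and $\mu(y)=yA_y(x(y),y)$ are smooth on $[0,\infty)$.

The function $A(x(y),y)-\log x(y)$ has derivative $\mu(y)$ with respect to $\log y$, and is at least $(d-1)\log y$. So $\mu(y_1)\ge\mu_0$ for some $y_1$, and every $\mu\in(0,\mu_0]$ is attained on $(0,y_1]$. On $[0,y_1]$, both $x(y)$ and $A_y$ lie between positive constants, which gives the bounds on $x$ and $y$. The large pieces have generating function $A-x-x^2y$, which is divisible by $y^2$. Compactness of the curve $\{(x(y),y):0\le y\le y_1\}$ now gives $a$ and the last inequality. ∎

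Take a list of pieces $\beta_1,\dots,\beta_N$ with total excess $m$ and $\sum_iL_i=p-1$, where $L_i=L(\beta_i)$. Let $V$ consist of a vertex $o$ and all slots $(i,t)$, so that $|V|=p$.

An *attachment* is a map $\alpha:\{1,\dots,N\}\to V$ such that repeatedly passing from $(i,t)$ to $\alpha(i)$ always leads to $o$. Let $I(v)$ be the set of pieces met on the way from $v$ to $o$, and call $|I(v)|$ the *depth* of $v$. Write $L(I)=\sum_{i\in I}L_i$.

The weighted Cayley formula states that the sum of $\prod_{i=1}^Nw_{\mathrm{parent}(i)}$ over trees on $\{0,\dots,N\}$ rooted at $0$ is $w_0(w_0+\dots+w_N)^{N-1}$. So there are $p^{N-1}$ attachments. If $\alpha_0$ is an attachment of the sub-list $I$ alone, contracting its vertices to one root shows that a uniform attachment satisfies
$$\mathbb P(\alpha|_I=\alpha_0)=(1+L(I))\,p^{-|I|}.\tag{3}$$

Glue the root of each $\beta_i$ to $\alpha(i)$, and label $V$ by $\{1,\dots,p\}$. By Theorem 3, this produces each member of $\mathbb D_{p,m}$ exactly $N!\prod_iL_i!$ times. Take the weights of Lemma 9 with $\mu=m/p>0$. We can then sample $\mathcal D$ as follows:

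- Take independent $\mathrm{Poisson}(p\lambda_\beta)$ numbers of copies of the pieces, in random order.
- Condition on the event $\Omega$ that there are $p-1$ slots and the total excess is $m$.
- Choose the attachment and the labelling uniformly.

Let $L^*$ be the number of slots in large pieces, and put $H=\lceil(p/m)^2\rceil$.

**Lemma 10** *We have $\mathbb EL^*\le C(1+m^2/p)$. If $m/p^{3/4}\to\infty$, then with probability $1-o(1)$ the list has at least $cp$ single edges and at least $cp/H$ diamonds, and*
$$\sum_ie^{aL_i}\le Cp,\qquad\sum_{i\ \mathrm{large}}e^{aL_i}\le Cp/H.\tag{4}$$

**Proof** By (2), $L^*\le2m$, so we may assume that $m$ exceeds a large constant. Before conditioning, the numbers of single edges and triangles are Poisson with means $px\asymp p$ and $px^2y\asymp m$. Given the large pieces, $\Omega$ prescribes both numbers, so its conditional probability is at most $C/\sqrt{pm}$.

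The slot count and total excess of the large pieces have variances $O(p\mu^2)=O(m)$. With probability at least $1/2$, both are within $C\sqrt m$ of their means. By the two identities in Lemma 9, the prescribed numbers of edges and triangles are then within $C\sqrt m$ of their means. Hence $\mathbb P(\Omega)\ge c/\sqrt{pm}$.

Conditioning on $\Omega$ therefore multiplies the probability of any event about the large pieces by at most $C$. This proves the bound on $\mathbb EL^*$.

Before conditioning, the second sum in (4) has mean and variance $O(p/H)$. The number of diamonds is Poisson with mean $\frac52px^3y^2\asymp p/H$. Since $p/H\to\infty$, Chebyshev's inequality gives the claims about these two quantities. It also shows that the prescribed number of single edges is $px+o(p)$. Edges and triangles contribute at most $e^{2a}p$ to the first sum in (4). ∎

Call a list *regular* if it has the properties in the second sentence of Lemma 10. Fix the isomorphism types $B_1,\dots,B_N$ of the skeletons of a regular list, and write $\mathbb P_*$ and $\mathbb E_*$ for conditioning on them.

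Under $\mathbb P_*$, the pieces and the attachment are mutually independent. The piece $\beta_i$ is obtained by choosing a uniform member of the class of $B_i$ and numbering its non-root vertices uniformly, since each piece arises in $|\mathrm{Aut}(B_i)|$ ways. In particular, its root has law $\pi_{B_i}$.

Let $\Delta_{i,t}$ be the logarithm of the ratio of the rooted sizes at $t$ and at $0$ in the skeleton of $\beta_i$. By Equation (1),
$$\ell(v):=\log\frac{\pi_{\mathcal U}(v)}{\pi_{\mathcal U}(o)}$$
is the sum of the $\Delta_{i,t}$ over the slots on the way from $v$ to $o$. We have $\Delta_{i,t}=0$ unless $\beta_i$ is large. Also $|\Delta_{i,t}|\le dL_i$, because each rooted size lies between $1$ and $2^{dL_i}$.

**Lemma 11** *With $b=a/(2d)$, for all $j\ge0$,*
$$\mathbb E_*\sum_{|I(v)|=j}e^{\ell(v)/2}\le C(j+1)e^{-cj/H},\qquad \mathbb E_*\sum_{|I(v)|=j}e^{-b\ell(v)}\le C(j+1)e^{Cj/H}.$$

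**Proof** Let $z_{i,t}\ge0$ be functions of $\beta_i$, and let $z(v)$ be their product over the slots on the way from $v$ to $o$. Put
$$\psi=\frac1p\sum_{i,t}\mathbb E_*z_{i,t},\qquad\tilde\psi=\frac1p\sum_{i,t}L_i\,\mathbb E_*z_{i,t}.$$
Sum (3) over sequences of $j$ slots in distinct pieces, and then drop the distinctness. This gives
$$\mathbb E_*\sum_{|I(v)|=j}z(v)\le\psi^j+j\tilde\psi\psi^{j-1}.\tag{5}$$

For $z_{i,t}=e^{\Delta_{i,t}/2}$, the Cauchy–Schwarz inequality gives
$$\sum_t\mathbb E_*z_{i,t}=\sum_{u\ne v}\sqrt{\pi_{B_i}(u)\pi_{B_i}(v)}=\Big(\sum_u\sqrt{\pi_{B_i}(u)}\Big)^2-1\le L_i.$$
For a diamond the value is $1+\frac45\sqrt6<3-\frac1{25}$. Regularity therefore gives $\psi\le1-c/H$ and $\tilde\psi\le C$.

For $z_{i,t}=e^{-b\Delta_{i,t}}$, we have $z_{i,t}\le e^{aL_i/2}$ on large pieces and $z_{i,t}=1$ on the others. So (4) gives $\psi\le1+C/H$ and $\tilde\psi\le C$. Both claims follow from (5). ∎

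Let $V_R$ be the number of vertices of depth at most $R$.

**Lemma 12** *There is a constant $R_0$ such that the following hold for integers $R\ge R_0$.*

1. $\mathbb E_*\exp(cV_R/R^2)\le2$.
2. *If $R$ is even, $s$ is an integer with $1\le s\le R/4$, and $p\ge C(sR)^2$, then $\mathbb P_*(V_R\ge sR^2/200)\ge e^{-Cs}$.*

**Proof** For the first claim, expand $(1+\theta)^{V_R}$ as a sum over sets $W$ of vertices of depth at most $R$. Split each term according to $I=\bigcup_{v\in W}I(v)$ and $\alpha|_I$, and call $(W,\alpha|_I)$ a *configuration*. Give it weight
$$\theta^{|W|}\prod_{i\in I}\frac{e^{L_i/R}}p.$$
Define configurations hanging from any other vertex in the same way. Let $g_j$ be the maximum, over vertices, of the total weight of nonempty configurations of height at most $j$ hanging from that vertex. By (3) and $1+L(I)\le Re^{L(I)/R}$,
$$\mathbb E_*(1+\theta)^{V_R}\le1+Rg_R.$$

A configuration specifies whether its top vertex is in $W$ and which pieces are attached there. It also specifies configurations at the slots of each such piece, not all empty. Allowing pieces to be reused only increases the total weight. So $g_0=\theta$ and
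$$1+g_{j+1}\le(1+\theta)\prod_i\Big(1+\frac{e^{L_i/R}}p\big((1+g_j)^{L_i}-1\big)\Big).$$
If $R\ge4/a$ and $\theta,g_j\le1/R$, then (4) gives
$$\log(1+g_{j+1})\le\theta+\frac{g_j}p\sum_iL_ie^{2L_i/R}\le\theta+(1+C/R)g_j.$$
It follows that $g_{j+1}\le(1+C'/R)(\theta+g_j)$ for a constant $C'$. Take $\theta=e^{-C'}/(2R^2)$. By induction, $g_j\le(j+1)\theta(1+C'/R)^j\le1/R$ for all $j\le R$. This proves the first claim.

For the second claim, consider plane rooted trees with $s$ leaves, all at depths in $(R/2,R]$. Require that each vertex have at most two children, and that the $s-1$ branching vertices lie at distinct depths in $[0,R/2)$. The number of such trees is
$$\binom{R/2}{s-1}(s-1)!\,(R/2)^s\ge(R/4)^{2s-1}.$$

Such a tree has $j$ non-root vertices, where $R/2\le j\le sR$. Assign $o$ to its root and slots of distinct pieces to its other vertices. By a union bound, the number of assignments is at least
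$$p^j\Big(1-\frac jp-\frac{j^2}{p^2}\sum_iL_i^2\Big)\ge\frac{p^j}2.$$
Attach each chosen piece at the tree parent of its chosen slot, and let $W$ be the set of leaves. This gives a configuration with $|W|=s$, which has probability at least $(R/2)p^{-j}$ by (3). Each configuration arises at most $2^{s-1}$ times. Hence
$$\mathbb E_*V_R^s\ge s!\,\mathbb E_*\binom{V_R}s\ge s!\,(R^2/32)^s.$$

The first claim gives $\mathbb E_*V_R^{2s}\le2(2s)!\,(R^2/c)^{2s}$. By the Paley–Zygmund inequality, $V_R^s\ge\frac12\mathbb E_*V_R^s$ with probability at least $e^{-Cs}$. On this event $V_R\ge sR^2/(64e)\ge sR^2/200$. ∎

*Proof of part 1.* The case $m=0$ follows from Theorem 4. Otherwise, condition on the list, which need not be regular, and let $v$ be an independent uniform vertex. By (3), the way from $o$ to $v$ uses the pieces $i_1,\dots,i_j$, in this order, with probability
$$\frac{L_{i_1}}p\cdots\frac{L_{i_j}}p\cdot\frac{1+L_{i_1}+\dots+L_{i_j}}p.$$
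This is the law of the pieces met by independent uniform draws from $V$, stopped on drawing $o$ or a slot of a piece already met (compare Camarri and Pitman, 2000).

The draws stop no later than the first repeated vertex, so their expected number is $O(\sqrt p)$. They therefore meet a large piece with probability at most $CL^*/\sqrt p$. By Lemma 10,
$$\mathbb P\big(\pi_{\mathcal U}(v)\ne\pi_{\mathcal U}(o)\big)\le C(p^{-1/2}+m^2p^{-3/2}).$$

Given $\mathcal U$, the root $o$ has law $\pi_{\mathcal U}$. Summing over the level sets $\Lambda$ of $\pi_{\mathcal U}$, we get
$$\mathbb P\big(\pi_{\mathcal U}(v)=\pi_{\mathcal U}(o)\mid\mathcal U\big)=\sum_\Lambda\pi_{\mathcal U}(\Lambda)\frac{|\Lambda|}p\le\sum_u\min\Big(\pi_{\mathcal U}(u),\frac1p\Big).$$
The last sum is one minus the total variation distance, which proves the bound. When the bound tends to zero, every rule returning $K$ vertices succeeds with probability $K/p+o(1)$, uniformly in $K$. This gives the formula for $k_\varepsilon$.

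*Proof of the upper bound in part 2.* Fix an integer $g\ge R_0$, and put $R=gH$. By Lemma 11, the expected number of vertices of depth greater than $R$ with $\ell(v)\ge0$ is at most
$$\sum_{j>R}C(j+1)e^{-cj/H}\le CH^2e^{-cg/2}.$$
By Lemma 12, $\mathbb P_*(V_R>g^3H^2)\le2e^{-cg}$.

With probability at least $1-Ce^{-cg}-o(1)$, there are therefore at most $K=2g^3H^2$ vertices with $\ell(v)\ge0$. In that case $o\in S_K(\mathcal U)$. Take $g=\lceil C\log(1/\varepsilon)\rceil$ with $C$ large, and note that $H^2\asymp(p/m)^4$.

*Proof of the lower bound in part 2.* Fix an integer $g\ge\max(R_0,4)$, and put $R=4gH$ and $K=\lfloor g^3H^2/50\rfloor$. Since $H^2=o(p)$, Lemma 12 applies with $s=g$ for large $p$. It gives
$$\mathbb P_*\big(V_R\ge\tfrac2{25}g^3H^2\big)\ge e^{-C_1g}.$$
By Lemma 11,
$$\mathbb E_*\sum_{|I(v)|\le R}e^{-b\ell(v)}\le H^2e^{C_2g}.$$
Choose $C_3$ large. By Markov's inequality, with probability at least $1-e^{-C_1g}/2$, at most $H^2/25$ vertices of depth at most $R$ have $\ell(v)<-C_3g$.

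Let $E$ be the event that at least $2K$ vertices satisfy $\pi_{\mathcal U}(v)\ge e^{-C_3g}\pi_{\mathcal U}(o)$. Averaging over regular lists gives $\mathbb P(E)\ge\eta:=e^{-C_1g}/3$ for large $p$.

Write $S=S_K(\mathcal U)$ and $q=\mathbb P(o\notin S)=\mathbb E[1-\pi_{\mathcal U}(S)]$. Put $\delta=\eta/(3K)$. Conditioning on $\mathcal U$ shows that
$$\mathbb P\big(o\in S,\ \pi_{\mathcal U}(o)<\delta\big)\le K\delta=\eta/3.$$
If $q\le\eta/3$, then with probability at least $\eta/3$ both $E$ and $\pi_{\mathcal U}(o)\ge\delta$ hold. On this event, $S$ misses at least $K$ vertices of mass at least $\delta e^{-C_3g}$ each. Hence $q\ge\eta^2e^{-C_3g}/9$.

In either case $q\ge e^{-C_4g}$ for a constant $C_4$. For small $\varepsilon$, take $g=\lceil C_4^{-1}\log(1/\varepsilon)\rceil-1$. Then $q>\varepsilon$. Since $S_K$ is optimal, $k_\varepsilon(p,m)\ge K+1>g^3H^2/50$. ■

**Proof of Corollary 7:**

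Here $H$ is bounded, and constants may depend on $\mu$. Condition on the skeleton types of a regular list. By Theorem 3, all of the at least $cp$ bridges are directed in $\mathcal U^{(\hat v)}$.

If a block $B$ is not on the way from $\hat v$ to $o$, then $\hat v_B=o_B$. By Theorem 3, every directed edge of $\mathcal U^{(\hat v)}$ in $B$ then agrees with $\mathcal D$. So there are at most $d\,L(I(\hat v))$ errors.

Apply (5) with $z_{i,t}=\exp(\Delta_{i,t}/2+\gamma L_i)$. For a small constant $\gamma>0$, we have $\tilde\psi\le C$ and
$$\psi\le1-c+\frac1p\sum_iL_i(e^{\gamma L_i}-1)\le1-\frac c2.$$
Since $\ell(\hat v)\ge0$, summing (5) over $j$ gives $\mathbb E_*\exp(\gamma L(I(\hat v)))\le C$. Markov's inequality and Lemma 10 complete the proof. ■

**Proof of Theorem 8:**

For an integer $k\ge1$, let $\Lambda_k(\mathcal U)$ be the set of vertices with $\pi_{\mathcal U}(v)\ge e^{-k}\max\pi_{\mathcal U}$. We bound its size by moving pendant subgraphs, a device familiar from random planar graphs (McDiarmid et al., 2005).

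*Step 1: a switching inequality.* Fix $s<p/2$. Call a set $F$ of $s$ vertices a *$k$-pendant* if exactly one edge leaves $F$, and its end $w\in F$ satisfies $\pi_{\mathcal U}(v)>e^k\pi_{\mathcal U}(w)$ for some $v\in F$. By Equation (1), the last condition depends only on the induced graph $\mathcal U_F$ and on $w$.

Two sides of bridges are nested, are disjoint, or cover all vertices. Hence distinct $k$-pendants are disjoint. Let $M_k$ be their number.

Condition on $F$ being a $k$-pendant, and on $\mathcal U_F$, $w$ and $\mathcal U-F$. The other end $u$ of the bridge is uniform outside $F$. By Equation (1), $\pi_{\mathcal U}(u)=\pi_{\mathcal U}(w)$, and ratios of $\pi_{\mathcal U}$ outside $F$ are those of $\pi_{\mathcal U-F}$.

So if $u\in\Lambda_k(\mathcal U-F)$, then $F$ contains all maximizers of $\pi_{\mathcal U}$. Moreover, $\Lambda_k(\mathcal U)\setminus F\subseteq\Lambda_k(\mathcal U-F)$ always holds. Therefore
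$$\mathbb E\big[\,|\Lambda_k(\mathcal U)\setminus F|\,;\ F\text{ is a }k\text{-pendant}\big]\le p\,\mathbb P(F\text{ is a }k\text{-pendant containing all maximizers}).$$
Sum over $F$, using disjointness on both sides. This gives
$$\mathbb E\big[(M_k-1)^+\,|\Lambda_k(\mathcal U)|\big]\le p.\tag{6}$$

*Step 2: a branching process.* Let $b_L$ count the chordal blocks on $\{0,\dots,L\}$ whose cliques have at most $d+1$ vertices. Theorem 1.1 of Castellví et al. (2024) gives
$$b_L\sim c(L+1)^{-5/2}\kappa^{L+1}(L+1)!$$
for some $\kappa>0$. Thus $\sum_LLb_Lx^L/L!$ diverges as $x\uparrow1/\kappa$, and equals one at some $x<1/\kappa$.

Grow a graph $\mathcal T$ from one vertex $o$. At each vertex, independently attach a $\mathrm{Poisson}(x^L/L!)$ number of copies of each block on $\{0,\dots,L\}$ by its vertex $0$. The new vertices are the children of that vertex. This is a critical aperiodic Galton–Watson process whose offspring law has exponential moments, so $\mathbb P(|\mathcal T|=n)\sim cn^{-3/2}$.

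After uniform labelling, each rooted graph on $p$ vertices that can occur has probability proportional to $x^{p-1}$. Hence, conditioned on $|\mathcal T|=p$, the graph has the law of $\mathcal U$. This representation is standard (Panagiotou et al., 2016).

Put $\ell(v)=\log(\pi_{\mathcal T}(v)/\pi_{\mathcal T}(o))$. In the unconditioned process, the expected number of vertices in generation $j$ with $\ell(v)>k$ is $\mathbb P(X_j>k)$. Here $X$ is the random walk whose step is $\log(\pi_B(t)/\pi_B(0))$, with the pair $(B,t)$, $1\le t\le L$, chosen with probability $x^L/L!$.

Exchanging the labels $0$ and $t$ shows that the step is symmetric. It has finite variance, and it is not identically zero because of diamonds. By the central limit theorem, there is an integer $C$ such that $\mathbb P(X_j>k)\ge1/4$ for $j=Ck^2$ and all $k\ge1$. The size of generation $j$ has second moment $O(j)$. The Cauchy–Schwarz inequality then gives
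$$\mathbb P(\max\ell>k)\ge ck^{-2}.$$
Since $\mathbb P(|\mathcal T|>n)=O(n^{-1/2})$, there is $s_k\le Ck^4$ with
$$\mathbb P(|\mathcal T|=s_k,\ \max\ell>k)\ge ck^{-6}.$$

*Step 3: pendants are plentiful.* Use $s=s_k$ in Step 1. Generate $\mathcal T$ in depth-first order from an infinite independent sequence, each entry of which lists the blocks attached at one vertex. Divide the first $p$ entries into $\lfloor p/(s_k+1)\rfloor$ disjoint runs of length $s_k+1$.

Call a run *good* if its first entry is a single bridge and its other entries encode a whole graph of $s_k$ vertices with $\max\ell>k$. Runs are independently good with probability at least $ck^{-6}$. When $|\mathcal T|=p$, distinct good runs give distinct $k$-pendants.

Let $k^*=\lceil2\log p\rceil$, and let $E$ be the event that $M_k-1\ge cpk^{-10}$ for all $k\le k^*$. By Chernoff's bound, the probability of too few good runs for some $k\le k^*$ is at most $k^*\exp(-cp/\log^{10}p)$. This is $o(p^{-3/2})$, so $E$ holds for $\mathcal U$ with probability $1-o(1)$. By (6),
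$$\mathbb E\big[\,|\Lambda_k(\mathcal U)|\,;E\big]\le Ck^{10}\qquad(k\le k^*).$$

*Step 4: conclusion.* Grouping the vertices by their value of $\pi_{\mathcal U}$ gives
$$Y:=\sum_v\sqrt{\pi_{\mathcal U}(v)}\le1+\sum_{k=1}^{k^*}e^{-(k-1)/2}\,|\Lambda_k(\mathcal U)|.$$
Hence $\mathbb E[Y;E]\le C$. Every vertex outside $S_K(\mathcal U)$ has $\pi_{\mathcal U}(v)\le1/K$, so $1-\pi_{\mathcal U}(S_K(\mathcal U))\le Y/\sqrt K$. The expectation of the left side is therefore at most $C/\sqrt K+o(1)$. ■
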